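\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\def\FAST{\texttt{FAST-ATVO}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\textbf{\LARGE An exponential lower bound for projected gradient ascent on the smooth modularity total variation of weighted graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
The active-set method \FAST{} of Cristofari, Rinaldi and Tudisco detects a community by maximizing the smooth modularity total variation $TV_Q^p$ over a box. Its convergence analysis gives no rate. We show that on weighted graphs no rate polynomial in the input size is possible, for this method or for any other that never moves a variable against the sign of its partial derivative. For fixed $\varepsilon>0$ and every $m$, we construct a loopless graph with $O(m)$ nodes and $O(m)$-bit integer weights that has the following property for all $1<p\le2$. From the signs of the leading modularity eigenvector, such a method finds modularity at most $\varepsilon$ in its first $2^m$ iterates, even with optimal thresholding. Yet every stationary point that it can reach or converge to gives modularity at least $1/4-\varepsilon$, which is within $\varepsilon$ of the optimum. The bound is unconditional and holds for all working sets, stepsizes and non-monotone strategies. On a variant with $O(m^2)$ nodes, reaching a stationary point takes $2^m$ iterations from all but a fraction $e^{-\Omega(m)}$ of the vertices of the box.

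\bigskip
\noindent\textbf{MSC2020 subject classifications.} 90C26. 90C60. 65K10. 91D30.

\section{Introduction}
Modularity \cite{NG} is a standard measure of the quality of a community in a network. Maximizing it is NP-hard \cite{Br}, so practical methods often work with a continuous relaxation. The classical one uses the leading eigenvector of the modularity matrix \cite{Ne}. Tudisco, Mercado and Hein \cite{TMH} found a nonlinear relaxation that is exact. Cristofari, Rinaldi and Tudisco \cite{CRT} recast it as the maximization of a total variation over a box, smoothed the objective, and designed the active-set method \FAST{} for the smooth problem. In their experiments the method is fast and improves considerably on the eigenvector from which it starts. Their convergence theorem states that limit points are stationary. Here we ask whether that statement can be strengthened to a useful bound on the number of iterations.

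We first fix the notation. Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with nonnegative weight matrix $A$, degrees $d_i=\sum_jA_{ij}$ and volume $\vol G=\sum_id_i$. Put $M_{ij}=d_id_j/\vol G-A_{ij}$, so that $-M$ is the modularity matrix. For $S\subseteq V$, let $\pi(S)=\sum_{i\in S}d_i/\vol G$ and $\bar S=V\setminus S$. The modularity of $S$, in the normalization of \cite{CRT}, is
\begin{equation}\label{eq:Q}
Q(S)=\pi(S)\pi(\bar S)-\frac1{\vol G}\sum_{i\in S,\,j\notin S}A_{ij}.
\end{equation}
Its maximum $Q^*$ lies between $0$ and $1/4$. The smooth problem of \cite{CRT} is
\begin{equation}\label{eq:prob}
\max_{x\in[0,1]^n}\ TV_Q^p(x),\qquad TV_Q^p(x)=\sum_{i<j}M_{ij}|x_i-x_j|^p .
\end{equation}
We assume $1<p\le2$ throughout; the experiments of \cite{CRT} use $p=1.4$. Their box is a shifted and rescaled cube, which only multiplies the objective by a positive constant.

A point $x$ is turned into a community by optimal thresholding, which attains
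\[
\widehat Q(x)=\max_{\theta\in\R}Q(\{i:x_i>\theta\}).
\]
A \emph{spectral start} is the vertex of the box that has $x_i=1$ where a leading eigenvector of $-M$ is positive and $x_i=0$ where it is negative. This is how \cite{CRT} initializes from that eigenvector.

\begin{definition}[Admissible run]\label{def:adm}
A step from $x$ to $x'$ in $[0,1]^n$ is admissible if
\[
(x_i'-x_i)\,\nabla_iTV_Q^p(x)\ge0\qquad\text{for every }i.
\]
A sequence $x^0,x^1,\dots$ is an admissible run if each $x^{k+1}$ is obtained by an admissible step from one of $x^0,\dots,x^k$.
\end{definition}

The definition leaves a great deal of freedom. Any set of variables may move at once, each by its own amount. These choices may use full knowledge of the graph, and the objective need not increase.

\begin{definition}[Approximate stationarity]
A point $x\in[0,1]^n$ is $1$-stationary if $x_i=1$ whenever $\nabla_iTV_Q^p(x)\ge1$, and $x_i=0$ whenever $\nabla_iTV_Q^p(x)\le-1$.
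\end{definition}

Every stationary point of \eqref{eq:prob} is $1$-stationary. We use this weaker notion for graphs with integer weights.

Exponentially long runs are well known for local search on binary vectors \cite{HL,Pa,SY}. They have also been established for particular gradient dynamics \cite{Du,SO}, and for active-set methods that exchange one constraint at a time \cite{BDHM,DM}. These results do not cover the steps of Definition~\ref{def:adm} or the objective \eqref{eq:prob}; we compare them with ours in Subsection~\ref{sub:comp}.

This paper makes two contributions.

\textbf{1.} Theorem~\ref{thm:main} gives weighted graphs on which every admissible run from a spectral start needs exponentially many iterations to raise $\widehat Q$ above $\varepsilon$. The cause is not a poor local maximum, because all stationary points accessible to the run are nearly optimal. So a method such as \FAST{} must either run for exponential time or lose almost the whole possible range of $Q^*$. One graph serves for all $p\in(1,2]$.

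\textbf{2.} Corollary~\ref{cor:random} shows that, on a variant of these graphs, the lower bound for reaching a $1$-stationary point holds from almost every vertex of the box. Proposition~\ref{prop:upper} shows that this task needs large weights to be hard: the worst-case length of a shortest admissible run lies between two positive powers of $\vol G$.

Section~\ref{sec:results} states the results. Section~\ref{sec:graph} describes the graphs and Section~\ref{sec:runs} analyzes the runs on them. Section~\ref{sec:concl} concludes. The case analysis behind the main induction is in Appendix~\ref{app}.

\section{Worst-case number of iterations}\label{sec:results}
From now on $q=p-1\in(0,1]$ and $\psi(\theta)=\sign(\theta)|\theta|^q$, so that
\[
\nabla_iTV_Q^p(x)=p\sum_jM_{ij}\psi(x_i-x_j).
\]

\begin{lemma}\label{lem:fast}
For any parameters and working sets, the iterates of \FAST{}, including those that it later discards, form an admissible run.
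\end{lemma}
\begin{proof}
In \cite[Algorithm 4]{CRT}, each new iterate is the projection onto the box of $x+\alpha d$ with $\alpha>0$. Here $x$ is the current iterate or, after backtracking, an earlier one. Each $d_i$ is zero or a positive multiple of $\nabla_iTV_Q^p(x)$. The projection acts on each coordinate separately and cannot reverse a move.
\end{proof}

Projected gradient ascent with any positive diagonal scaling, its block coordinate versions, and the Frank--Wolfe method on the box are admissible as well. We first record an upper bound.

\begin{proposition}\label{prop:upper}
Let $G$ have integer weights and volume $\nu>0$. From every vertex of the box, some admissible run reaches a $1$-stationary point in at most $2\nu\lceil(16\nu)^{1/q}\rceil$ steps.
\end{proposition}
\begin{proof}
Let $1/\delta=\lceil(16\nu)^{1/q}\rceil$. While some variable violates $1$-stationarity, move it by $\delta$ in the direction of its derivative. The iterates stay on the grid $\delta\mathbb Z^n$, so the move is feasible. We have $\sum_j|M_{ij}|\le2\nu$ and $|\psi(\theta)-\psi(\theta')|\le2|\theta-\theta'|^q$. Hence the derivative changes by at most $8\nu\delta^q\le1/2$ during the move, and the objective gains at least $\delta/2$. Finally, $|TV_Q^p|\le\nu/2$ on the box.
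\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ such that, for every $m\ge1$, there exist
\begin{itemize}
\item a connected loopless graph $G$ with integer weights, $n\le24m+C$ nodes and $\vol G\le C\,2^{170m}$, whose modularity matrix has a simple largest eigenvalue, and
\item a set $X$ of at least $2^n/C$ vertices of the box, containing both spectral starts,
\end{itemize}
with the following properties. For every $p\in(1,2]$ and every admissible run with $x^0\in X$:
\begin{enumerate}
\item[(i)] if $k<2^m$, then $x^k$ is not $1$-stationary and $\widehat Q(x^k)\le\varepsilon$;
\item[(ii)] every $1$-stationary iterate or limit point $x^*$ satisfies $\widehat Q(x^*)\ge\frac14-\varepsilon\ge Q^*-\varepsilon$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:upper}, there are runs that reach a point as in (ii). The two results together place the worst-case length of a shortest admissible run to a $1$-stationary point between $\Omega(\nu^{1/170})$ and $O_p(\nu^{p/(p-1)})$, for graphs of volume at most $\nu$. We have not tried to optimize any constant.

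\begin{corollary}\label{cor:random}
There are absolute constants $C,c>0$ with the following property. For every $m\ge1$ there is a connected loopless graph, with at most $Cm^2$ nodes and integer weights of at most $Cm$ bits, such that for all but a fraction $e^{-cm}$ of the vertices $x^0$ of the box, and for every $p\in(1,2]$, no admissible run from $x^0$ reaches a $1$-stationary point in fewer than $2^m$ steps.
\end{corollary}

The global strategies considered in \cite{CRT}, Multistart and Partition \& Swap, begin with a complete run of \FAST{}. They therefore inherit these lower bounds on the running time.

\subsection{Comparison with known lower bounds}\label{sub:comp}
For quadratic functions of binary variables, Haken and Luby \cite{HL} showed that steepest ascent can take exponential time. There are also instances on which every sequence of improving flips is exponentially long \cite{SY,Pa}, even with very sparse interactions \cite{KV,HHH}. The recursive idea of these constructions, in which each layer makes the layer below do its work twice, is the starting point of ours.

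Among continuous methods, \v S\'ima and Orponen \cite{SO} obtained exponential transients for the flow of a symmetric Hopfield network. Du et al.\ \cite{Du} showed that gradient descent can need exponential time to pass a series of saddle points. Both results concern prescribed dynamics. Disser and Mosis \cite{DM} proved a bound for all pivot rules of the active-set method, for a polynomial of degree $n$ on the cube. Bach et al.\ \cite{BDHM} reduced the objective to a convex quadratic, and even to an almost linear function, on a specially built polytope. Both works treat updates of one constraint at a time. Finding a stationary point of a quadratic program is CLS-complete \cite{FGHS}, which gives a conditional bound for all algorithms. For modularity itself, Bhamidi et al.\ \cite{OGP} proved an overlap gap property in the stochastic block model. We know of no earlier exponential iteration bound for \eqref{eq:prob}.

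Three difficulties are particular to our setting. First, an admissible run can leave variables part of the way across the box, and can overshoot in many variables at once. Second, for $p<2$ the gradient is not Lipschitz. A variable at a small distance $\theta$ from its bound acts on some neighbors in proportion to $\theta$ and on others in proportion to $\theta^q$. Losing this power at every layer would make the bit length of the weights exponential. Third, $M$ is not an arbitrary matrix. In a loopless graph its diagonal is positive and bounds its positive entries, so every strong repulsion comes with concave terms that could stall the run.

\section{Description of the hard graphs}\label{sec:graph}
\subsection{From quadratic polynomials to modularity}
The first lemma lets us design $M$ instead of $A$.

\begin{lemma}\label{lem:real}
Let $u\in\R^n$ be positive. Let $M$ be symmetric with $M\one=0$, $M_{ii}=u_i^2$ and $M_{ij}\le u_iu_j$. Then $A=uu^\top-M$ is the weight matrix of a loopless graph with modularity matrix $-M$. Moreover, $d_i=u_i\sum_ju_j$ and $\vol G=(\sum_ju_j)^2$.
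\end{lemma}
\begin{proof}
The matrix $A$ is nonnegative with zero diagonal, and $A\one=u\sum_ju_j$. Thus $d_id_j/\vol G=u_iu_j$.
\end{proof}

Next we describe how node $i$ perceives the other variables. Define
\[
\br{1}_i=x_i^q+(1-x_i)^q,\qquad \br{x_j}_i=x_i^q-\psi(x_i-x_j)\quad(j\ne i),
\]
and extend $\br{\cdot}_i$ linearly to affine expressions in the variables $x_j$, $j\neq i$. Note that $1\le\br1_i\le2$. A \emph{literal} is one of the expressions $x_j$ or $1-x_j$.

\begin{lemma}\label{lem:br}
Let $w$ be a literal of a node $j\ne i$. Let $\sigma$ be the distance from $x_i$ to the endpoint of $[0,1]$ at which $w$ vanishes. Then
\[
0\le\br w_i\le2w^q,\qquad \br w_i\ge1-2(1-w)^q,\qquad \br w_i\ge w^q-\sigma^q,
\]
and $\br w_i\ge\sigma^q$ if $w\ge\sigma$.
\end{lemma}
\begin{proof}
For either kind of literal, $\br w_i=\sigma^q-\psi(\sigma-w)$. If $w\le\sigma$, this lies in $[0,w^q]$, by subadditivity of $\theta\mapsto\theta^q$. If $w\ge\sigma$, it equals $\sigma^q+(w-\sigma)^q\in[w^q,2w^q]$. This proves all claims but the second, which follows from $\br w_i=\br1_i-\br{1-w}_i$.
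\end{proof}

The lemma resolves the second difficulty above. A node that sits where $w$ vanishes perceives $w$ with the largest possible order, namely $w^q$. We shall use only nodes in that position to test whether other nodes have arrived.

\subsection{The counter}
Fix $K=1000$, an integer $s\ge\max\{33K,8/\varepsilon\}$, and $m\ge1$. The counter $N$ has \emph{levels} $\ell=1,\dots,m$. Each level consists of twelve \emph{cells} $y_1,\dots,y_{12}$, and each cell consists of two nodes.

Odd cells have \emph{source} $0$ and \emph{target} $1$. Even cells have source $1$ and target $0$. For $i\in N$, let $v_i$ be the distance from $x_i$ to its source. For a cell $y=\{i,i'\}$ we also write $y=v_i+v_{i'}$ and $\bar y=2-y$. On level $\ell$ we use the scales
\[
\Lambda_\ell=K^{6\ell},\qquad \mu_\ell=K^{-5\ell},\qquad \eta_\ell=\mu_\ell/\Lambda_\ell,\qquad u_i=K^{3\ell+2}.
\]
We omit the index $\ell$ when it is clear. Note that $u_i^2=K^4\Lambda$.

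Let $Y$ be the sum of the $v_i$ over level $\ell-1$, let $\bar Y=24-Y$, and let $z$ be the last cell of level $\ell-1$. Define
\begin{align*}
P_\ell={}&\mu\sum_{j=1}^{12}y_j+K^5\Lambda\sum_{\text{cells }\{i,i'\}}v_iv_{i'}-K^4\Lambda\sum_{j=2}^{12}y_j\bar y_{j-1}\\
&+\sum_{c\in\{0,6\}}\Big[\Lambda\,y_{c+1}\bar Y-\Lambda\,(y_{c+2}+y_{c+3}-3y_{c+4})\,Y-K^4\mu\,y_{c+5}\bar z\Big],
\end{align*}
where all cells other than $z$ are on level $\ell$. The second line is omitted for $\ell=1$.

The first line makes the cells cross the box in order and keeps them at their targets. Its product term also overcomes the concavity required by Lemma~\ref{lem:real}. The second line splits the level into two \emph{blocks}, $c=0$ and $c=6$, each of which runs the level below once:
\begin{itemize}
\item $y_{c+1}$ drives the level below back to its sources;
\item $y_{c+2}$ and $y_{c+3}$ wait until this is done, one for each kind of source;
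\item $y_{c+4}$ cancels the forces of these three cells, which releases the level below;
\item $y_{c+5}$ waits for that level to finish, and $y_{c+6}$ passes the signal on.
\end{itemize}

On top of the counter we place a set $H$ of $s^2$ nodes, with $v_i=x_i$. Let $z$ now be the last cell of level $m$, and put
\[
\tau=\mu_{m+1}/s^2,\qquad P_{m+1}=\tau\,(1-K^4\bar z)\sum_{i\in H}x_i .
\]
The sum $P=P_1+\dots+P_{m+1}$ is a multilinear quadratic polynomial, say
\[
P=\mathrm{const}+\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j ,
\]
where $J$ is symmetric with zero diagonal. For $i\in N\cup H$, set $\alpha_i=h_i+\sum_jJ_{ij}$ and $\beta_i=-h_i$. Then, for $i\in N$, decrease $\alpha_i$ by $u_i^2$ if the source of $i$ is $0$, and decrease $\beta_i$ by $u_i^2$ otherwise.

For $i\in H$ we have $|\alpha_i|+|\beta_i|\le1$. For $i$ on level $\ell$, inspection of $P$ gives $\sum_j|J_{ij}|\le2K^{6\min\{\ell+1,m\}+5}$ and $|h_i|\le1+\sum_j|J_{ij}|$. Summing over the $24$ nodes of each level, we obtain
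\begin{equation}\label{eq:light}
\sum_{i\in N}\big(u_i^2+|\alpha_i|+|\beta_i|\big)\le\Gamma:=K^{6m+6}.
\end{equation}

\subsection{The anchors}
We add three sets of \emph{anchors}: a set $O$ of $s^2$ nodes, and two pairs $I$ and $Z$. The anchors are \emph{in place} if $x=0$ on $O$ and $x=1$ on $I\cup Z$. They supply the linear terms of $P$. The pair $Z$ also controls the leading eigenvector, and $I$ cancels the effect of $Z$ on the gradient in $N\cup H$.

Let $U=s\Gamma$. Set $u_i=U$ on $H\cup O$ and $u_i=2sU$ on $I\cup Z$. Let $\xi_i=1$ on $I\cup Z$ and on the counter nodes with source $1$, and let $\xi_i=-1$ elsewhere. Each level has six cells of each source, so $\sum_{i\in N}\xi_iu_i=0$.

We now define the symmetric matrix $M$, with diagonal $M_{ii}=u_i^2$. For $o\in O$, $\iota\in I$ and $\zeta\in Z$, put
\[
\begin{array}{ll}
M_{ij}=-J_{ij}& (i\in N,\ j\in N\cup H,\ j\ne i),\\[2pt]
M_{io}=\alpha_i/s^2 & (i\in N),\\[2pt]
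M_{io}=\alpha_i/s^2+(1-1/s)U^2& (i\in H),\\[2pt]
M_{i\iota}=\beta_i/2+sU\xi_iu_i& (i\in N\cup H),\\[2pt]
M_{o\iota}=(s+1)U^2,&\\[2pt]
M_{i\zeta}=-sU\xi_iu_i& (i\notin Z).
\end{array}
\]
Inside each of the sets $H,O,I,Z$, all off-diagonal entries take a common value. We denote these values by $M_H,M_O,M_I,M_Z$, and choose them so that the corresponding rows sum to zero.

Write $F=TV_Q^p/p$, and let $\phi_i=\partial F/\partial v_i$ for $i\in N\cup H$.

\begin{lemma}\label{lem:graph}
The matrix $M$ satisfies the hypotheses of Lemma~\ref{lem:real}, and the resulting graph is connected. We have $M_H<0$, $M_Z=-2s^3U^2$, and $|M_{ij}|\le Ku_iu_j$ for all $i,j\notin Z$. If the anchors are in place, then $\nabla_iF\le-1$ on $O$ and $\nabla_iF\ge1$ on $I\cup Z$, and
\begin{align}
\phi_i&=\br{\partial P/\partial v_i}_i-u_i^2v_i^q &&(i\in N),\label{eq:phiN}\\
\phi_i&=\tau\br{1-K^4\bar z}_i+(s^2-s)U^2x_i^q+M_H\sum_{j\in H}\psi(x_i-x_j)&&(i\in H),\label{eq:phiH}
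\end{align}
where $z$ is the last cell of level $m$.
\end{lemma}
\begin{proof}
For $i\in N$, the off-diagonal entries of row $i$ add up to $-\sum_jJ_{ij}+\alpha_i+\beta_i=-u_i^2$. So these rows also sum to zero. For a node of $H$, $O$, $I$ or $Z$, the entries outside its own set add up, respectively, to
\[
(s^2-s)U^2,\qquad (s^2+3s+2)U^2+\theta_1,\qquad -3s^2U^2+\theta_2,\qquad (2s^3-4s^2)U^2 ,
\]
where $|\theta_1|,|\theta_2|\le U^2$ by \eqref{eq:light}. Hence $M_H,M_O\in[-2U^2,0)$, $M_I\in[-2s^2U^2,0)$ and $M_Z=-2s^3U^2$.

Inside a cell, $M_{ii'}=-Ku_i^2$. All remaining entries satisfy $|M_{ij}|\le u_iu_j$. Indeed, consecutive cells have $|J_{ij}|=K^4\Lambda=u_iu_j$. Between levels $\ell$ and $\ell-1$ we have $|J_{ij}|\le3\Lambda_\ell$ and $u_iu_j=K\Lambda_\ell$. Between $N$ and $H$ we have $|J_{ij}|\le1$. For the entries involving anchors, the bound follows from their definition and \eqref{eq:light}. The graph is connected because $A_{i\zeta}\ge u_iu_\zeta/2$ for all $i\notin Z$.

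Now let the anchors be in place. Since $M_{oi}\ge0$ and $M_{\zeta i}\ge0$ for $i\in H$, we get
\begin{align*}
\nabla_oF&=-\textstyle\sum_jM_{oj}x_j^q\le-(4s+2)U^2+\Gamma,\\
\nabla_\iota F&=\textstyle\sum_jM_{\iota j}(1-x_j)^q\ge s^2(s+1)U^2-s^2(sU^2+1)-2U^2,\\
\nabla_\zeta F&=\textstyle\sum_jM_{\zeta j}(1-x_j)^q\ge s^3U^2-U^2 .
\end{align*}
This proves the bounds on the anchors. For $i\in N$, the terms $\pm sU\xi_iu_i$ from $I$ and $Z$ cancel, so
\[
\nabla_iF=-\sum_jJ_{ij}\psi(x_i-x_j)+\alpha_ix_i^q-\beta_i(1-x_i)^q .
\]
Before $u_i^2$ is subtracted from $\alpha_i$ or $\beta_i$, the right-hand side equals $\br{h_i+\sum_jJ_{ij}x_j}_i$. The subtraction contributes $-u_i^2v_i^q$ to $\phi_i$, which gives \eqref{eq:phiN}. The same computation gives \eqref{eq:phiH}.
\end{proof}

\subsection{The spectral start and the modularity gap}
\begin{lemma}\label{lem:spec}
The largest eigenvalue of $-M$ is simple, and its eigenvectors have sign pattern $\xi$ or $-\xi$.
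\end{lemma}
\begin{proof}
Let $B$ be the principal submatrix of $-M$ on $V\setminus Z$. Measure vectors by $\max_j|g_j|/u_j$. By Lemma~\ref{lem:graph}, the induced norm satisfies
\[
\|B\|\le K\sum_{j\notin Z}u_j^2\le11Ks^2U^2 .
\]
The Rayleigh quotient of the indicator vector of $Z$ shows that the largest eigenvalue satisfies $\lambda\ge(2s^3-4s^2)U^2\ge s^3U^2\ge3\|B\|$.

Let $g$ be an eigenvector for $\lambda$, and let $Z=\{\zeta,\zeta'\}$. Subtracting rows $\zeta$ and $\zeta'$ gives $(\lambda+A_{\zeta\zeta'})(g_\zeta-g_{\zeta'})=0$, so $g_\zeta=g_{\zeta'}$. The other rows give
\[
g_{V\setminus Z}=\frac{2sUg_\zeta}{\lambda}\sum_{k\ge0}(B/\lambda)^k\,(\xi_ju_j)_{j\notin Z}.
\]
Thus $g_\zeta$ determines $g$. The terms with $k\ge1$ have total norm at most $1/2$, so $g_j$ has the sign of $g_\zeta\xi_j$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $x=0$ on $H\cup O$, then $\widehat Q(x)\le5/s$. If $x=1$ on $H$ and $x=0$ on $O$, then $\widehat Q(x)\ge\frac14-8/s$.
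\end{lemma}
\begin{proof}
Let $R=V\setminus(H\cup O)$. Degrees are proportional to $u$, so $\pi(R)\le(8s+1)/(2s^2)\le5/s$. In the first case, every threshold set or its complement lies in $R$, and \eqref{eq:Q} gives the claim.

In the second case, take $S=\{i:x_i>1/2\}$. Then $\pi(S)\pi(\bar S)\ge\frac14-\frac5{2s}$. The edges between $H$ and $O$ weigh at most $s^4\cdot2U^2/s\le\vol G/(2s)$ in total. All other cut edges meet $R$, so they weigh at most $5\vol G/s$.
\end{proof}

\section{Analysis of admissible runs}\label{sec:runs}
We show that an admissible run is confined to a long chain of boxes, through which it must pass in order. In this section and in the appendix, a point is called \emph{$\tau$-stationary} if $x_i=1$ whenever $\nabla_iF\ge\tau$ and $x_i=0$ whenever $\nabla_iF\le-\tau$.

\subsection{An invariant chain of boxes}
A cell of level $\ell$ is called
\[
\text{\emph{low} if } v_i^q\le K^{-10}\eta_\ell,\qquad
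\text{\emph{high} if } (1-v_i)^q\le K^{-3},\qquad
\text{\emph{full} if } (1-v_i)^q\le\eta_\ell,
\]
in each case for both of its nodes. A full cell is high, and a low cell is not high. A level is low if all its cells are low.

For $1\le j\le13$, let $E_j$ be the following condition on level $\ell$. The cells after $y_j$ are low. The cells before $y_j$ are full, except that $y_6$ and $y_{12}$ need only be high. The cell $y_j$ itself is unrestricted.

We define a list of closed boxes $\cB^\ell_1,\dots,\cB^\ell_{T_\ell}$, each of which constrains only the levels up to $\ell$. Level $0$ is empty, $T_0=1$, and $\cB^0_1$ imposes no constraint. The list for level $\ell$ consists of the following boxes for $c=0$, then the same boxes for $c=6$, and finally $E_{13}$.
\begin{center}
\begin{tabular}{cll}
type & level $\ell$ & lower levels\\\hline
1 & $E_{c+1}$ & no constraint\\
2 & $E_{c+2}$ & the cells of level $\ell-1$ with source $1$ are low\\
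3 & $E_{c+3}$ & level $\ell-1$ is low\\
4 & $E_{c+4}$ & level $\ell-1$ is low\\
5 & $E_{c+4}$, and $y_{c+4}$ is high & $\cB^{\ell-1}_t$, for $t=1,\dots,T_{\ell-1}$ in turn\\
6 & $E_{c+5}$ & $\cB^{\ell-1}_{T_{\ell-1}}$\\
7 & $E_{c+6}$ & no constraint
\end{tabular}
\end{center}
We set $\cB^\ell_{T_\ell+1}=\emptyset$. The first box is $E_1$, the last two are $E_{12}$ and $E_{13}$, and all boxes before these two require $y_{12}$ to be low. Hence
\begin{equation}\label{eq:last}
x\in\cB^\ell_t\setminus\cB^\ell_{t+1}\ \text{ and }\ t<T_\ell\quad\Longrightarrow\quad\text{the last cell of level $\ell$ is not high.}
\end{equation}

A node is \emph{pushed forward} if $\phi_i\ge\tau$, and \emph{pushed back} if $\phi_i\le-\tau$. A point of a box is \emph{held} in it if the nodes of all cells required to be low are pushed back, and the nodes of all cells required to be high or full are pushed forward. An admissible step from a held point stays in the box, however long the step is. At a held point that is $\tau$-stationary, every constrained cell lies exactly at its source or its target.

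For $i$ on level $\ell$, let $e_i=\br{\partial P_{\ell+1}/\partial v_i}_i$ be the force exerted on $i$ from above.

\begin{proposition}\label{prop:chain}
Let $1\le\ell\le m$, and let $x\in\cB^\ell_t\setminus\cB^\ell_{t+1}$ have the anchors in place. Suppose that $-K^4\Lambda_\ell\le e_i\le\mu_\ell$ for all $i$ on level $\ell$. Then:
\begin{enumerate}
\item[(i)] $x$ is held in $\cB^\ell_t$;
\item[(ii)] if $t<T_\ell$ and $e_i\ge0$ on level $\ell$, then $x$ is not $\tau$-stationary.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the graph of Section~\ref{sec:graph} and multiply its weights by $D=2s^4(s^2-1)K^{5m+5}$. This makes them integers, and it changes neither $Q$, nor the eigenvectors, nor the admissible steps. The new graph has $24m+2s^2+4$ nodes, and its volume is $O_s(K^{17m})=O_s(2^{170m})$. Since $D\tau\ge1$, its $1$-stationary points are $\tau$-stationary for $F$. We continue to work with $F$.

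Let $T=T_m$. Let $\cT_t$ be the set of points of $\cB^m_t$ that have the anchors in place and, if $t<T$, also satisfy $x=0$ on $H$. Put $\cT_{T+1}=\emptyset$. Let $X$ consist of the vertices of the box in $\cT_1$ and their images under $x\mapsto\one-x$.

The set $\cT_1$ constrains only $2s^2+26$ coordinates, so $|X|\ge2^{n-2s^2-26}$. By Lemma~\ref{lem:spec}, $X$ contains both spectral starts. The reflection preserves admissibility, stationarity and $\widehat Q$, so we may assume that $x^0\in\cT_1$.

\emph{Step 1: invariance.} On level $m$ we always have $0\le e_i\le2K^4\mu_{m+1}\le\mu_m$, so Proposition~\ref{prop:chain} applies. Let $x\in\cT_t\setminus\cT_{t+1}$. Then $x\notin\cB^m_{t+1}$, so $x$ is held in $\cB^m_t$. By Lemma~\ref{lem:graph}, an admissible step cannot move the anchors.

If $t<T$, then the last cell $z$ of level $m$ is not high, by \eqref{eq:last}. Its target is $0$, and $x=0$ on $H$. So Lemma~\ref{lem:br} and \eqref{eq:phiH} give $\phi_i\le\tau(1-K)$ on $H$, and an admissible step cannot move $H$ either. We conclude that, for every $t\le T$,
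\begin{equation}\label{eq:inv}
\text{every admissible step from a point of $\cT_t\setminus\cT_{t+1}$ ends in $\cT_t$.}
\end{equation}
In particular, all iterates and limit points lie in the closed set $\bigcup_t\cT_t$.

\emph{Step 2: stationary points.} By Proposition~\ref{prop:chain}(ii), a $\tau$-stationary point $x$ of $\bigcup_t\cT_t$ lies in $\cT_T$. It is held there, so $z$ is at its target. Choose $i\in H$ with the smallest $x_i$. Since $M_H<0$, formula \eqref{eq:phiH} gives $\phi_i\ge\tau$. Therefore $x_i=1$, and so $x=1$ on all of $H$. Lemma~\ref{lem:gap} now proves (ii).

\emph{Step 3: counting.} Each $x^k$ is the end of a path of at most $k$ consecutive admissible steps from $x^0$. So it suffices to treat runs in which $x^{k+1}$ is obtained from $x^k$. Put $t_{-1}=1$. Let $t_k$ be the largest index such that $x^k\in\cT_t$ for all $t_{k-1}\le t\le t_k$. By \eqref{eq:inv} and induction, $t_k$ is well defined.

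The list for each level contains two copies of the list for the level below, one after the other and with additional constraints. Hence $\cT_1,\dots,\cT_T$ contains $2^{m-1}$ successive copies of the list for level $1$. From each copy, select the boxes $E_1$, $E_7$ and $E_{13}$. These three conditions on level $1$ are pairwise incompatible. We obtain $3\cdot2^{m-1}$ boxes, of which any two consecutive ones are disjoint.

If $t_k=T$, then $x^0,\dots,x^k$ visit all the selected boxes in order, so $k\ge3\cdot2^{m-1}-1\ge2^m$. Thus for $k<2^m$ we have $t_k<T$ and $x^k\in\cT_{t_k}\setminus\cT_{t_k+1}$. Such a point is not $\tau$-stationary, and it vanishes on $H\cup O$. Lemma~\ref{lem:gap} proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Fix $s=33K$. Apply Lemma~\ref{lem:real} to the block diagonal matrix formed by $m$ copies of $M$, with the corresponding copies of $u$, and multiply the weights by $D$. The resulting graph is connected. Its objective is the sum of the objectives of the copies, so an admissible run restricts to an admissible run on each copy.

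For a uniformly random vertex $x^0$, the $m$ restrictions are independent. Each lies in $\cT_1$ with probability $c=2^{-2s^2-26}$. Hence at least one does, except with probability $(1-c)^m\le e^{-cm}$. Theorem~\ref{thm:main}(i) applies to that copy.
\end{proof}

\section{Conclusions}\label{sec:concl}
On weighted graphs, the convergence theorem for \FAST{} cannot be improved to an iteration bound polynomial in the input size. No change of working sets, stepsizes or line search can repair this. The delay also affects the quality of the output: on our graphs, stopping early returns modularity close to $0$, while waiting for a stationary point returns modularity close to $1/4$.

In these examples the delay is tied to the smoothing. Take the spectral start $x^0\in\cT_1$, and move the whole of $H$ from $0$ to $1$. The nonsmooth total variation ($p=1$) is linear along this segment, and the endpoint gives a nearly optimal community. For every $p\in(1,2]$, the derivative of $TV_Q^p$ at $x^0$ in the same direction is negative.

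Our results do not cover methods that can move a variable against its partial derivative, such as those with momentum, curvature information or random perturbations. Our graphs are also dense, and their weights vary over an exponential range. By Proposition~\ref{prop:upper}, large weights are necessary for an exponential bound on the length of a shortest admissible run to a $1$-stationary point. We leave open whether sparse weighted graphs behave in the same way.

\appendix
\section{Detailed analysis of the counter}\label{app}
Throughout the appendix the anchors are in place. Let $i$ be a node of the cell $y_j=\{i,i'\}$ on level $\ell$. By \eqref{eq:phiN},
\begin{equation}\label{eq:force}
\phi_i=\mu\br1_i+K^5\Lambda\br{v_{i'}}_i-K^4\Lambda\big(v_i^q+\br{\bar y_{j-1}}_i-\br{y_{j+1}}_i\big)+\rho_i+e_i .
\end{equation}
Terms that involve the nonexistent cells $y_0$ and $y_{13}$ are omitted, and so are hypotheses on these cells. The force from below, $\rho_i$, is zero on level $1$. On the other levels it is given by the following table, where $z$ is the last cell of level $\ell-1$.
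\[
\begin{array}{c|ccccc}
j\bmod6&1&2,\,3&4&5&0\\\hline
\rho_i&\Lambda\br{\bar Y}_i&-\Lambda\br Y_i&3\Lambda\br Y_i&-K^4\mu\br{\bar z}_i&0
\end{array}
\]
In all cases $|\rho_i|\le144\Lambda$. Congruences below are modulo $6$. We also use $\Lambda\eta=\mu\ge\tau$, and the fact that the threshold for a low cell on level $\ell-1$ is $K^{-10}\eta_{\ell-1}=K\eta_\ell$.

\subsection{Signs of the partial derivatives}
\begin{lemma}\label{lem:sign}
Let $i\in y_j$ be a node of level $\ell$.
\begin{enumerate}
\item[(a)] If $y_j$ is high and $e_i\ge-K^4\Lambda$, then $i$ is pushed forward.
\item[(b)] If $e_i\le-K^6\Lambda$, then $i$ is pushed back.
\item[(c)] If $y_j$ and $y_{j+1}$ are low and $e_i\le\mu$, then $i$ is pushed back in each of these cases:
\begin{enumerate}
\item[(c1)] $j\ge2$ and $y_{j-1}$ is not high;
\item[(c2)] $j\not\equiv1$, the cell $y_{j-1}$ is not full and, if $j\equiv4$, level $\ell-1$ is low;
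\item[(c3)] $j\equiv2$ or $3$, and some cell of level $\ell-1$ with the same source as $y_j$ is not low;
\item[(c4)] $\ell\ge2$, $j\equiv5$ and $z$ is not high;
\item[(c5)] $e_i\le-K^2\Lambda$.
\end{enumerate}
\item[(d)] Suppose that $x$ is $\tau$-stationary, that $y_{j-1}$ is at its target, and that $\rho_i,e_i\ge0$ for both nodes of $y_j$. Then $y_j$ is at its target.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq:force} and Lemma~\ref{lem:br} throughout.

(a) We have $\br{v_{i'}}_i\ge1-2K^{-3}\ge1/2$. So $\phi_i\ge K^5\Lambda/2-6K^4\Lambda-144\Lambda\ge\tau$.

(b) We have $\phi_i\le2\mu+2K^5\Lambda+4K^4\Lambda+144\Lambda-K^6\Lambda\le-\tau$.

(c) Since $y_j$ and $y_{j+1}$ are low, the terms $K^5\Lambda\br{v_{i'}}_i$ and $K^4\Lambda\br{y_{j+1}}_i$ add up to at most $\mu$. Hence
\[
\phi_i\le3\mu-K^4\Lambda\br{\bar y_{j-1}}_i+\rho_i+e_i .
\]
Case (c5) follows at once. In the other cases we bound a literal $w$ from below that vanishes at the source of $i$. Indeed, the source of $y_j$ is the target of $y_{j-1}$, and for $j\equiv5$ it is also the target of $z$. For such a literal,
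\[
\br w_i\ge w^q-v_i^q\ge w^q-K^{-10}\eta .
\]
In case (c1) this gives $\br{\bar y_{j-1}}_i\ge K^{-3}/2$, so $\phi_i\le4\mu-500\Lambda+144\Lambda$.

In case (c2) it gives $\br{\bar y_{j-1}}_i\ge\eta/2$. Moreover, $\rho_i\le0$ if $j\not\equiv4$, and $\rho_i\le3\Lambda\cdot48K\eta=144K\mu$ if $j\equiv4$. So $\phi_i\le(4+144K-K^4/2)\mu$.

In case (c3) it gives $\br Y_i\ge K\eta/2$, and in case (c4) it gives $\br{\bar z}_i\ge K^{-3}/2$. In both cases $\rho_i\le-K\mu/2$, so $\phi_i\le-496\mu$.

All these bounds are at most $-\tau$.

(d) Let $i$ be the node of $y_j$ with $v_i\le v_{i'}$. Then $\br{v_{i'}}_i\ge v_i^q$ and $\br{\bar y_{j-1}}_i=0$, so $\phi_i\ge\mu\ge\tau$. Thus $v_i=1$, and therefore $v_{i'}=1$.
\end{proof}

The next lemma describes the force that one level exerts on the level below.

\begin{lemma}\label{lem:ext}
Let $\ell\ge2$ and $c\in\{0,6\}$. On level $\ell$, suppose that $y_{c+1}$ is full, and that the first four cells of the other block are all low or all full. Let $i$ be a node of level $\ell-1$.
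\begin{enumerate}
\item[(a)] If $y_{c+4}$ is low, then $e_i\le-K^6\Lambda_{\ell-1}$.
\item[(b)] If $y_{c+2}$ and $y_{c+3}$ are full, then $e_i\le\mu_{\ell-1}$. If in addition $y_{c+4}$ is high, then $e_i\ge-K^4\Lambda_{\ell-1}$. If instead $y_{c+4}$ is not high and $i$ lies in a low cell with source $0$, then $e_i\le-K^2\Lambda_{\ell-1}$.
\item[(c)] If in each block the first four cells are all at their sources or all at their targets, then $e_i\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Lambda,\mu,\eta$ for the scales of level $\ell$. Differentiating $P_\ell$ gives
\[
e_i=-\Lambda\br{L_0}_i-\Lambda\br{L_6}_i+\omega_i,
\]
where
\[
L_c=y_{c+1}+y_{c+2}+y_{c+3}-3y_{c+4}=3\bar y_{c+4}-\bar y_{c+1}-\bar y_{c+2}-\bar y_{c+3}.
\]
The term $\omega_i$ equals $K^4\mu\br{y_5+y_{11}}_i$ if $i\in z$, and zero otherwise. So $0\le\omega_i\le8K^4\mu$. The two expressions for $L_c$ prove (c).

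A low cell $y$ has $\br y_i\le4\eta$, and a full cell has $\br{\bar y}_i\le4\eta$. Hence the other block contributes at most $12\mu$ to $e_i$ in absolute value.

In case (a) we have $\br{L_c}_i\ge2-16\eta$. So $e_i\le-2\Lambda+28\mu+8K^4\mu\le-\Lambda=-K^6\Lambda_{\ell-1}$.

In case (b) we have
\[
\big|e_i+3\Lambda\br{\bar y_{c+4}}_i\big|\le24\mu+8K^4\mu\le\mu_{\ell-1},
\]
which gives the first claim. If $y_{c+4}$ is high, then $3\Lambda\br{\bar y_{c+4}}_i\le12K^3\Lambda_{\ell-1}$, which gives the second. For the third, the target of $y_{c+4}$ is $0$, which is the source of $i$. Lemma~\ref{lem:br} then gives $\br{\bar y_{c+4}}_i\ge K^{-3}-K\eta\ge K^{-3}/2$. So $e_i\le-\frac32K^3\Lambda_{\ell-1}+\mu_{\ell-1}\le-K^2\Lambda_{\ell-1}$.
\end{proof}

\subsection{Proof of the chain property}
\begin{proof}[Proof of Proposition~\ref{prop:chain}]
We use induction on $\ell$. For $\ell=1$, all statements below about lower levels are vacuous and $\rho_i=0$, so the same argument covers the base case.

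Let $E_j$ be the condition that $\cB^\ell_t$ imposes on level $\ell$. If $j=13$, then (i) follows from Lemma~\ref{lem:sign}(a), and (ii) is vacuous. So assume $j\le12$. The table lists the possible reasons why $x$ is not in the next box.
\begin{center}
\begin{tabular}{lll}
type & reason & rule\\\hline
1 & $y_{c+1}$ is not full, or a cell of level $\ell-1$ with source $1$ is not low & (c2), (c3)\\
2 & $y_{c+2}$ is not full, or a cell of level $\ell-1$ with source $0$ is not low & (c2), (c3)\\
3 & $y_{c+3}$ is not full & (c2)\\
4 & $y_{c+4}$ is not high & (c1)\\
5, not last & $x\in\cB^{\ell-1}_{t'}\setminus\cB^{\ell-1}_{t'+1}$ with $t'<T_{\ell-1}$, so $z$ is not high by \eqref{eq:last} & (c4)\\
5, last & $y_{c+4}$ is not full & (c2)\\
6 & $y_{c+5}$ is not full & (c2)\\
7 & $y_{c+6}$ is not high & (c1)
\end{tabular}
\end{center}
For type 4 we used that a low level $\ell-1$ satisfies the conditions of $\cB^{\ell-1}_1$.

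\emph{Part (i), level $\ell$.} The cells required to be high or full are pushed forward by Lemma~\ref{lem:sign}(a). The cells after $y_{j+1}$ have low predecessors, so they are pushed back by (c1). The cell $y_{j+1}$, if it exists, is pushed back by the rule of Lemma~\ref{lem:sign} shown in the table.

\emph{Part (i), lower levels.} Types 1 and 7 impose no constraint on them. In types 2 to 6, the standing hypotheses of Lemma~\ref{lem:ext} hold.

In types 2 and 3, all of level $\ell-1$ is pushed back, by Lemmas~\ref{lem:ext}(a) and~\ref{lem:sign}(b).

In type 4, level $\ell-1$ is low and $y_{c+4}$ is not high. By Lemma~\ref{lem:ext}(b), the first cell of level $\ell-1$ is pushed back by (c5), and its other cells are pushed back by (c1).

In types 5 and 6, Lemma~\ref{lem:ext}(b) gives $-K^4\Lambda_{\ell-1}\le e_i\le\mu_{\ell-1}$ on level $\ell-1$. Also, $x$ lies in a box of level $\ell-1$ and not in the next one. By induction, $x$ is held in that box.

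\emph{Part (ii).} Suppose that $x$ is $\tau$-stationary. By (i), all constrained cells lie exactly at their sources or targets.

In type 5, the cell $y_{c+4}$ is therefore at its target. For the last box of this type, that contradicts the table. For the other boxes of this type, Lemma~\ref{lem:ext}(c) gives $e_i\ge0$ on level $\ell-1$, and we contradict the induction hypothesis.

In every other type we have $\rho_i\ge0$ on $y_j$. In types 1, 4 and 7 this is clear from the formula for $\rho_i$. In type 6 it holds because $z$ is at its target. In types 2 and 3 it holds because all of level $\ell-1$ is pushed back and hence lies at its sources. Lemma~\ref{lem:sign}(d) now shows that $y_j$ is at its target.

The only reason left in the table is that, in type 1 or 2, some cell of level $\ell-1$ is not low. But in both types $y_{c+1}$ is now full and $y_{c+4}$ is low. By Lemmas~\ref{lem:ext}(a) and~\ref{lem:sign}(b), all of level $\ell-1$ lies at its sources. This contradiction completes the proof.
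\end{proof}

\end{document}
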